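# Two-Layer Logistic SGD Learns Partial Classes of Superpolynomial Dimension Complexity Under Every Realizable Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does distribution-free learning by Gaussian-initialized logistic SGD force a small linear representation? For networks of growing depth this question of Feldman, Kamath, and Srebro has a negative answer. For wide two-layer networks at bounded effective time, learning does force a margin in a fixed kernel. We show that the answer is negative at depth two when targets may be partial functions. For every $k$ and $\varepsilon>0$ and all large $n$, we give a class of partial functions on $\{-1,1\}^n$ with dimension complexity above $n^k$ and margin at most $n^{-k}$ in every kernel. The unmodified two-layer process learns each target to expected error $\varepsilon$ under every marginal on its domain, in a number of steps independent of $n$. The width may be anywhere between $\log^3 n$ and $n^{2/3}$, and the step size lies outside the lazy regime. The main ingredient is a mistake bound for a mean-field ReLU perceptron on data that no low-degree polynomial separates. The two-layer question for total functions remains open.

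**Keywords:** Stochastic gradient descent; dimension complexity; partial concept classes; mistake bounds; ReLU networks.

## 1. Introduction

Open Question 1 of Feldman et al. (2026) concerns one specific learner: a fully connected ReLU network with standard Gaussian weights, trained on one example at a time with the logistic loss and a constant step size. Suppose that with $S$ parameters and $T$ steps it learns a class $\mathcal H$ to error below $1/4$ under all marginals. Must $\mathcal H$ have an exact linear representation of dimension $O(ST)$?

Chen et al. (2026) refute this with networks of depth $\Theta(\log n)$, and their mechanism relies on the repeated layers. Mausberg (2026) studies two-layer networks of width $m\ge 576n$ whose effective time $B=\eta mT$ is at most $12$, where $\eta$ is the step size. There the advantage over random guessing is controlled by the correlation of the labels with one fixed feature map. A target without a kernel margin has a marginal under which this correlation is tiny, and training fails under that marginal. One may therefore suspect that a single hidden layer never escapes kernels when the marginal is chosen adversarially.

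We prove that it does escape, for partial concept classes in the sense of Alon et al. (2021). Each target is defined on a subset of the cube, and the learner must succeed under every distribution on that subset. Theorems 1 and 2 give partial classes $\mathcal H_n$ that the exact two-layer process learns to vanishing error with

$$ST=O(n\log^4 n),\qquad\text{while}\qquad \operatorname{dc}(\mathcal H_n)=n^{\omega(1)}. \tag{1}$$

Both layers are updated at the same constant rate, and no noise is added. For any prescribed bounded feature map, the admissible pairs of target and marginal include one whose labels are almost uncorrelated with that map, and the process succeeds on that pair too.

Partiality is a real restriction. Open Question 1 is stated for total functions, and we do not settle its two-layer case in that form. The kernel-margin argument, however, makes no use of totality: it applies unchanged on the domain of a partial target. Our result shows that no argument with this property can cover all widths and step sizes.

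In our construction each input carries a weak two-dimensional signal, and distinct inputs are otherwise almost orthogonal. The initial weights barely see the signal, so the initial preactivations of a neuron on different examples behave like independent coins. One large step, on the other hand, changes the preactivations on all other examples by a constant that depends on their signals. Each neuron thus adds up its own random subsequence of the mistakes. We cannot describe where a typical neuron goes. Instead we bound the mean squared displacement of all neurons, and show that a long sequence of mistakes would carry some small group of them too far.

### 1.1. Related work

**Distribution-free separations.** Patel (2026) separates statistical-query learning from dimension complexity. Barzilai (2026) obtains a separation for a two-layer network with a different algorithm: a block architecture with biases takes one noisy signSGD step, after which the hidden layer is frozen. Chen et al. (2026) treat the prescribed process and total classes, with logarithmic depth and quasipolynomial $ST$. Their separation is quantitatively stronger than ours. We know of no earlier separation for the prescribed process at any fixed depth, for total or partial classes. Separations such as that of Daniely and Malach (2020) use specially chosen marginals and do not allow arbitrary reweighting.

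Two of our ingredients have counterparts in these papers. Chen et al. also use two hidden votes with almost orthogonal residuals, signed combinations of product measures, and saturation of the logistic loss. Barzilai also uses rare neurons that are active on a prescribed subset of the examples. There the subset is selected by injected noise, and here by the initialization.

**Mistake bounds.** Our energy estimate descends from the perceptron argument of Novikoff (1962). Brutzkus et al. (2018) apply that argument to leaky-ReLU networks on linearly separable data, and observe that ReLU neurons can die. Negative inner products between groups of examples, which keep neurons specialized, appear in Phuong and Lampert (2021). Our data are not linearly separable, and examples with opposite labels can have almost the same signal.

**Sign-rank.** Intersections of two majorities have unbounded threshold degree (Minsky and Papert, 1969), and intersections can have large sign-rank (Bun et al., 2019; Bun and Juvekar, 2026). We need a lower bound that survives both a gap promise on one vote and the restriction to almost orthogonal inputs. We derive it from the isotropic position of Forster (2002), with dual weights as in Razborov and Sherstov (2010).

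## 2. The process and the results

Write $X_n=\{-1,1\}^n$. A *partial target* is a function $h:\operatorname{dom}h\to\{-1,1\}$ with $\emptyset\ne\operatorname{dom}h\subseteq X_n$. A marginal is *realizable* for $h$ if it is supported on $\operatorname{dom}h$. For a class of partial targets,

$$\operatorname{dc}(\mathcal H)=\min\{r:\ \exists\phi:X_n\to\mathbb R^r\ \ \forall h\in\mathcal H\ \ \exists v_h\ \ \forall x\in\operatorname{dom}h,\ \ h(x)\langle v_h,\phi(x)\rangle>0\}.$$

The process is the one studied by Mausberg (2026). The network is $f_t(x)=\sum_{j=1}^m a_{tj}\operatorname{ReLU}(\langle w_{tj},x\rangle)$, with independent $w_{0j}\sim N(0,I_n/n)$ and $a_{0j}\sim N(0,1/m)$. It has $S=m(n+1)$ parameters. For $t=0,\dots,T-1$ it receives an independent $x_t\sim D$ with label $h(x_t)$, and sets

$$\begin{aligned}
\gamma_t&=\frac1{1+\exp(h(x_t)f_t(x_t))},\qquad \chi_{tj}=\mathbf 1\{\langle w_{tj},x_t\rangle>0\},\\
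a_{t+1,j}&=a_{tj}+\eta\gamma_th(x_t)\operatorname{ReLU}(\langle w_{tj},x_t\rangle),\\
w_{t+1,j}&=w_{tj}+\eta\gamma_th(x_t)a_{tj}\chi_{tj}x_t .
\end{aligned}\tag{2}$$

The prediction is the sign of $F=\sum_{t=\lceil T/2\rceil}^Tf_t$. We put $\mathcal E(h,D)=\Pr[h(x)F(x)\le0]$, where the probability is over the initialization, the samples, and an independent $x\sim D$. Ties count as errors, so upper bounds on $\mathcal E$ hold for every tie-breaking rule.

Signals are taken from the set

$$\mathcal Z=\{z\in\mathbb R^2:\ 1\le|z^{(1)}|\le2,\ \ 0<|z^{(2)}|\le\tfrac12\}.$$

Call $z$ *right* if $z^{(1)}>0$ and *left* otherwise. Its label is $y(z)=-1$ if $z$ is right and $z^{(2)}<0$, and $y(z)=1$ otherwise. All $z,z'\in\mathcal Z$ satisfy $|\langle z,z'\rangle|\le5$, and

$$\langle z,z'\rangle\ge\tfrac34\ \text{ on the same side},\qquad \langle z,z'\rangle\le-\tfrac34\ \text{ on opposite sides}. \tag{3}$$

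Let $Z\subset\mathcal Z$ be finite and nonempty. The class $\mathcal H_n(Z)$ consists of the partial targets $h$ that admit a map $z:\operatorname{dom}h\to Z$ with $h(x)=y(z(x))$ and

$$\bigl|\langle x,x'\rangle-n^{3/4}\langle z(x),z(x')\rangle\bigr|\le n^{2/3}\qquad\text{for all distinct }x,x'\in\operatorname{dom}h. \tag{4}$$

**Theorem 1 (Learning in a bounded number of steps)** For every finite nonempty $Z\subset\mathcal Z$ and every $\varepsilon>0$ there are constants $s>0$ and $T_0$ with the following property. Fix $T\ge T_0$ and let $n$ be sufficiently large. If

$$\log^3n\le m\le n^{2/3},\qquad \eta=s\sqrt m\,n^{-3/4}, \tag{5}$$

then $\mathcal E(h,D)\le\varepsilon$ for every $h\in\mathcal H_n(Z)$ and every marginal $D$ realizable for $h$.

The marginal may have atoms of any size, and may give any weight to each signal.

For the lower bound, split $[n]$ into blocks $\mathcal B_1,\mathcal B_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For $e\in X_n$, let $h_e(x)=-1$ if $\sum_{i\in\mathcal B_1}e_ix_i>0$ and $\sum_{i\in\mathcal B_2}e_ix_i<0$, and let $h_e(x)=1$ otherwise.

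**Theorem 2 (No small fixed representation)** For every integer $k\ge1$ there is a finite nonempty $Z\subset\mathcal Z$ such that, for all sufficiently large $n$:

1. $\operatorname{dc}(\mathcal H_n(Z))>n^k$.
2. For every map $\Phi$ from $X_n$ to the unit ball of a Hilbert space, some $h\in\mathcal H_n(Z)$ and some realizable $D$ satisfy $\|\mathbb E_{x\sim D}\,h(x)\Phi(x)\|\le n^{-k}$.

Both statements hold already for the members of $\mathcal H_n(Z)$ that are restrictions of the functions $h_e$.

A unit vector with margin $c$ on $\operatorname{dom}h$ forces correlation at least $c$ under every realizable marginal. Part 2 therefore bounds the margin of the class by $n^{-k}$ in every normalized kernel.

**Corollary 3 (Superpolynomial separation)** There are classes $\mathcal H_n$ of partial targets and parameters $m=\lceil\log^3n\rceil$, $T\le\log n$, and $\eta$, depending only on $n$, for which (1) holds and $\sup_{h,D}\mathcal E(h,D)\to0$. The supremum is over $h\in\mathcal H_n$ and realizable $D$. Moreover $B=\eta mT\to0$.

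## 3. Proof outline

Under (5), an update on $x_t$ changes the preactivation of an active neuron at any other point $x$ of the domain by about $s\gamma_th(x_t)\,b\,\langle z(x_t),z(x)\rangle$, where $b=\sqrt m\,a_{0j}$. The output weights hardly move. After the first step the scores have magnitude at least of order $\sqrt m$, so each later $\gamma_t$ is almost $0$ or $1$. This suggests the following limit.

A *word* is a sequence $\omega=(z_1,\dots,z_k)$ in $Z$. Fix $s>0$ and $g\in[0,1]$. Put $y_i=y(z_i)$, $g_1=g$, and $g_i=1$ for $i\ge2$. With independent standard Gaussians $b,\xi,\xi_1,\xi_2,\dots$, define $p_0=0\in\mathbb R^2$ and

$$\chi_i=\mathbf 1\{\xi_i+sb\langle p_{i-1},z_i\rangle>0\},\qquad p_i=p_{i-1}+g_iy_i\chi_iz_i . \tag{6}$$

The limiting score after the word $\omega$ is

$$\varphi_\omega(z;s,g)=\mathbb E\bigl[b\operatorname{ReLU}(\xi+sb\langle p_k,z\rangle)\bigr]. \tag{7}$$

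Call $\omega$ a *mistake word* if $y_i\varphi_{(z_1,\dots,z_{i-1})}(z_i;s,g)\le0$ for all $i\le k$. The empty word has score zero, so the first letter is unrestricted.

**Proposition 4 (Mistake bound)** For every finite nonempty $Z\subset\mathcal Z$ and $\theta\in(0,1]$ there is $s_0$ such that, for $s\ge s_0$ and $g\in[\theta,1]$, every mistake word has length less than $s^6$.

The proof tracks the energy $\mathbb E[b^2\|p_k\|^2]$ and uses neurons at three scales of $|b|$.

- **Scale $1$.** A constant fraction of the neurons point left after two mistakes. By (3) they then respond to left examples only, so the energy bounds the number of left mistakes. Right examples are linearly separable, and a perceptron argument now bounds the energy by a constant.
- **Scale $1/s$.** Bounded energy is compatible with most neurons being inactive on the right. But a fraction $s^{-o(1)}$ of the neurons at this scale are steered by their first few Gaussians into a state where they respond to every right example of one label. Mistakes with that label are therefore rare.
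- **Scale $1/s^3$.** The mistakes counted so far are too few to switch these slow neurons off. They bound the remaining mistakes.

To return to the network we must exclude limiting scores near zero, since these would produce intermediate values of $\gamma_t$. The scores are analytic in $(s,g)$ and $\gamma_0$ has a continuous limit law, so a generic $s$ suffices. Repeated examples are harmless, because one full update on a point dominates its score from then on.

For the lower bound, a polynomial with the signs of $y$ must change sign across the line $z^{(2)}=0$ on the right but not on the left. No nonzero polynomial does this. Hiding the signal in the votes of $h_e$ damps each Fourier level by a factor of order $n^{-1/8}$, which turns large degree into large dimension. Appendices A–C contain the proofs.

## 4. The role of width

Corollary 2 of Mausberg (2026) states that if $m\ge2^{20}n$, $T\ge2^{24}$, and $0<B\le12$, then every Boolean target and every marginal satisfy

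$$\mathcal E(h,D)\ge\tfrac38-9B\,\|\mathbb E_{x\sim D}\,h(x)\Phi(x)\|, \tag{8}$$

where $\Phi$ is the Gaussian ReLU feature map, for which $\|\Phi(x)\|^2=1/2$. Our classes show that the condition on the width cannot be removed.

**Corollary 5 (Bounded effective time is not enough)** There are a finite $Z\subset\mathcal Z$ and a fixed $T\ge2^{24}$ such that, for all large $n$:

1. At width $\lceil\log^3n\rceil$, some step size with $B\le12$ learns the partial class $\mathcal H_n(Z)$ to error $1/8$ under all realizable marginals.
2. At every width $m\ge2^{20}n$, every step size with $0<B\le12$ has error at least $3/8-108/n$ on some target of that class and some realizable marginal.

**Proof** Take $Z$ from Theorem 2 with $k=1$. Part 1 follows from Theorem 1, since $B=sTm^{3/2}n^{-3/4}\to0$. For part 2, apply (8) to the pair given by Theorem 2(2). The values of a total extension of $h$ outside the support of $D$ affect neither side of (8). ∎

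At the other end of the range (5), the width $\lfloor n^{2/3}\rfloor$ gives $B=\Theta(n^{1/4})$. The separation thus occurs both at vanishing and at growing effective time, in each case at sublinear width.

## 5. Scope

The domain of a target depends on the target, and the proof uses both (4) and the gap between the two sides of $\mathcal Z$. We do not know whether a total class can be separated at depth two. We also do not cover widths $m\ge n$ or small steps: in our regime one update can change a preactivation at the training point itself by order $n^{1/4}$. The constants in Theorem 1 are very large and we do not estimate them, so Corollary 3 comes with no explicit rate. Finally, Theorem 2 concerns exact dimension and kernel margin. It gives no lower bound on the probabilistic dimension of Kamath et al. (2020) at constant error.

## Appendix A. The mistake bound

Put $\mu=\min_{z\in Z}|z^{(2)}|\le1/2$ and $\Lambda=728/\mu$. Throughout this appendix $g\in[\theta,1]$, and $s$ is large in terms of $\mu$ and $\theta$.

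Prefixes of mistake words are mistake words. So assume, for a contradiction, that $(z_1,\dots,z_K)$ is a mistake word with $K=\lfloor s^6\rfloor$. Say that the neuron (6) *takes* letter $i$ if $\chi_i=1$. Define

$$Q_k=\mathbb E[b^2\|p_k\|^2],\qquad J_k=\sum_{i\le k}g_i\,\mathbb E[(b^2+|b|)\chi_i],\qquad L_k=\sum_{i\le k,\ z_i\text{ left}}g_i .$$

**Lemma 6 (Bounded energy)** For all $k\le K$, $\sqrt{Q_k}\le91/\mu$ and $L_k\le\Lambda$.

**Proof** We prove three inequalities.

*Growth of the energy.* By (6),

$$Q_i-Q_{i-1}=2g_iy_i\,\mathbb E[b^2\chi_i\langle p_{i-1},z_i\rangle]+g_i^2\|z_i\|^2\,\mathbb E[b^2\chi_i].$$

Since $\xi_i$ is independent of $(b,p_{i-1})$, definition (7) gives

$$\varphi_{(z_1,\dots,z_{i-1})}(z_i;s,g)=\mathbb E[b\chi_i\xi_i]+s\,\mathbb E[b^2\chi_i\langle p_{i-1},z_i\rangle].$$

By the mistake condition, the first term of $Q_i-Q_{i-1}$ is at most $(2g_i/s)\,\mathbb E[|b|\chi_i|\xi_i|]$. Splitting according to whether $|\xi_i|\le s$ bounds this by $2g_i\mathbb E[|b|\chi_i]+e^{-s^2/2}$. As $\|z_i\|^2\le5$ and $Ke^{-s^2/2}\le1$,

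$$Q_k\le5J_k+1. \tag{9}$$

*Progress on the right.* A right letter has $y_iz_i^{(2)}\ge\mu$, and a left letter has $y_iz_i^{(2)}\ge-1/2\ge\mu-1$. Using $\mathbb E(b^2+|b|)\le2$ and then the Cauchy–Schwarz inequality,

$$\mu J_k-2L_k\le\mathbb E[(b^2+|b|)\,p_k^{(2)}]\le2\sqrt{Q_k}. \tag{10}$$

*Neurons that count left letters.* Let $i_0$ be the first index at which $z_{i_0}$ is left or has label $-1$. Suppose $z_1$ and $z_2$ were both right with label $1$. The function $u\mapsto\mathbb E\operatorname{ReLU}(\xi+u)$ is strictly increasing, so

$$\varphi_{(z_1)}(z_2;s,g)=\tfrac12\,\mathbb E\bigl[b\operatorname{ReLU}(\xi+sgb\langle z_1,z_2\rangle)\bigr]>0,$$

and the second letter would not be a mistake. Hence $i_0\le2$. In both cases of its definition, $y_{i_0}z_{i_0}$ is a left point of $\mathcal Z$.

Consider the event that $b\ge1$, that $\xi_i<0$ for $i<i_0$, that $\xi_{i_0}>0$, and that $|\xi_i|<3s\theta/4$ for $i_0<i\le K$. Its probability is at least $\Pr(b\ge1)/8>1/64$.

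On this event $p_{i_0}=g_{i_0}y_{i_0}z_{i_0}$. Inductively, each later $p_i$ is a nonnegative combination of left points with total weight at least $\theta$, so by (3) the neuron takes the next letter exactly when that letter is left. Left points have first coordinate at most $-1$, so $\|p_k\|\ge L_k$. Therefore

$$L_k\le8\sqrt{Q_k}. \tag{11}$$

Combining (9)–(11) gives $Q_k\le90\sqrt{Q_k}/\mu+1$. This proves the first claim, and (11) gives the second. ∎

In particular there are at most $\Lambda+1$ left letters. Put $\tau=\lceil(\log s)^{2/3}\rceil$. For some $\sigma\in\{-1,1\}$, at least $\tau/3+1$ of the first $\tau$ letters are right with label $\sigma$. Call a right letter *friendly* if its label is $\sigma$, and *hostile* otherwise.

**Lemma 7 (Friendly letters are rare)** At most $s^2$ of the $K$ letters are not hostile.

**Proof** Restrict to $A:=\sigma sb\in[1,2]$, which has probability at least $1/(3s)$. Write $\alpha_k=\sigma p_k^{(1)}$ and $\beta_k=p_k^{(2)}$. The preactivation at a right letter $i$ is

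$$\xi_i+A\bigl(\alpha_{i-1}z_i^{(1)}\pm\beta_{i-1}|z_i^{(2)}|\bigr), \tag{12}$$

with the plus sign if the letter is friendly and the minus sign if it is hostile.

Taking a right letter increases $\beta$ by at least $g_i\mu$. It increases $\alpha$ if the letter is friendly, and decreases $\alpha$ by at most $2$ if the letter is hostile. By Lemma 6, all left letters together lower $\alpha$ by at most $2\Lambda$ and $\beta$ by at most $\Lambda/2$. So if $N_k$ friendly letters have been taken by time $k$, then

$$\beta_k\ge\mu(N_k-1)_+-\Lambda/2. \tag{13}$$

Next let $\ell\ge0$. We claim that

$$\alpha_k\ge-3\Lambda-\ell\qquad\text{if }\xi_i\le\ell\text{ at every hostile }i\le k. \tag{14}$$

Indeed, if a hostile letter $i$ is taken, then (12) and (13) give $\alpha_{i-1}z_i^{(1)}>-\Lambda/4-\ell$. Since $z_i^{(1)}\ge1$, this implies $\alpha_i>-\Lambda/4-\ell-2$. After the last such letter, or from $\alpha_0=0$ if there is none, only left letters can lower $\alpha$. This proves (14), because $\Lambda/4+2+2\Lambda\le3\Lambda$.

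Now impose the following conditions on the Gaussians:

- for $i\le\tau$, $\xi_i\ge13\Lambda$ at friendly letters and $\xi_i\le0$ at hostile letters;
- for $\tau<i\le K$, $|\xi_i|\le4\sqrt{\log s}$.

They are independent of $b$ and hold with probability at least $c^\tau/2$, where $c=\Pr(\xi\ge13\Lambda)$.

At a friendly $i\le\tau$, use (13) and (14) with $\ell=0$. The preactivation is at least $13\Lambda-2(6\Lambda+\Lambda/4)>0$, so the letter is taken. Hence $\beta_k\ge\mu\tau/3-\Lambda/2>0$ for all $k\ge\tau$.

At a friendly $i>\tau$, use (14) with $\ell=4\sqrt{\log s}$. The bracket in (12) is at least

$$-6\Lambda-2\ell+\mu(\mu\tau/3-\Lambda/2).$$

This exceeds $\ell$ for large $s$, since $\tau/\ell\to\infty$. So this letter is taken as well.

The neuron therefore takes every friendly letter. If there are $N$ of them, then (13) and $b^2\ge s^{-2}$ give

$$Q_K\ge\frac{c^\tau}{6s^3}\bigl(\mu(N-1)-\Lambda/2\bigr)_+^2 .$$

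As $c^\tau=s^{-o(1)}$, Lemma 6 yields $N\le s^{3/2+o(1)}$. Adding the left letters proves the lemma. ∎

**Proof of Proposition 4** Restrict to $-\sigma b\in[s^{-3},2s^{-3}]$, which has probability at least $s^{-3}/3$. At a hostile letter $k$,

$$sb\langle p_{k-1},z_k\rangle=s|b|\sum_{i<k}(-\sigma y_i)g_i\chi_i\langle z_i,z_k\rangle\ge-2s^{-2}\cdot5s^2=-10.$$

Here the hostile terms are nonnegative by (3), and Lemma 7 bounds the number of other terms. So the letter is taken whenever $\xi_k>10$. It follows that

$$p_K^{(2)}\ge Y:=\mu\bigl(\#\{k\text{ hostile}:\xi_k>10\}-1\bigr)-\Lambda/2,$$

and $Y$ is independent of $b$. By Jensen's inequality, $Q_K\ge s^{-9}(\mathbb EY)_+^2/3$.

Lemma 6 now bounds the number of hostile letters by $O_\mu(s^{9/2})$. Thus $K\le s^2+O_\mu(s^{9/2})$, which contradicts $K=\lfloor s^6\rfloor$ for large $s$. ∎

## Appendix B. From the limit to the network

**Lemma 8 (Generic step sizes)** For all but countably many $s>0$, the following holds. For every nonempty word $\omega$ and every $z\in Z$, the function $g\mapsto\varphi_\omega(z;s,g)$ is continuous and has finitely many zeros in $[0,1]$.

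**Proof** There are countably many pairs $(\omega,z)$, so fix one. Let $k$ be the length of $\omega$ and put $z_{k+1}=z$. Let $\Psi$ be the standard normal distribution function, and let $\bar r(u)=\mathbb E\operatorname{ReLU}(\xi+u)=u\Psi(u)+\Psi'(u)$.

For $c\in\{0,1\}^k$ put $\ell_{c,i}=\sum_{j<i}g_jy_jc_j\langle z_j,z_i\rangle$, an affine function of $g$. Summing over the values of the gates gives

$$\varphi_\omega(z;s,g)=\sum_{c}\mathbb E_b\Bigl[b\,\bar r(sb\,\ell_{c,k+1})\prod_{i=1}^k\Psi\bigl((2c_i-1)sb\,\ell_{c,i}\bigr)\Bigr].$$

The functions $\Psi$ and $\bar r$ are entire and are $O((1+|u|)^2e^{(\operatorname{Im}u)^2/2})$. On a small complex neighborhood of any real $(s,g)$, the integrand is therefore bounded by a polynomial in $|b|$ times $e^{b^2/4}$. Hence $\varphi_\omega(z;\cdot,\cdot)$ is real analytic on $\mathbb R^2$.

The products of gate probabilities sum to one for every $s$, and each equals $2^{-k}$ at $s=0$. Since $\bar r'(0)=1/2$,

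$$\partial_s\varphi_\omega(z;0,g)=\tfrac14\sum_{i=1}^kg_iy_i\langle z_i,z\rangle .$$

By (3), $\langle z_1,z\rangle\ne0$, so this derivative is nonzero at some $g^*\in\{0,1\}$. The analytic function $\varphi_\omega(z;\cdot,g^*)$ then has countably many zeros. For every other $s$, the analytic function $\varphi_\omega(z;s,\cdot)$ is not identically zero, and the claim follows. ∎

We now fix the constants of Theorem 1. Let $g^\circ=1/(1+e^{G})$ with $G\sim N(0,1/2)$, and choose $\theta\in(0,1)$ with $\Pr(g^\circ\le\theta)<\varepsilon/4$. Choose $s\ge s_0$ satisfying Lemma 8, and put $M=\lceil s^6\rceil$. Let

$$\mathcal G=\{g\in(\theta,1):\ |\varphi_\omega(z;s,g)|>\kappa\ \text{ for all }z\in Z\text{ and all words with }1\le|\omega|\le M\}.$$

This set is open. Since $g^\circ$ has no atoms, Lemma 8 lets us choose $\kappa>0$ with $\Pr(g^\circ\notin\mathcal G)<\varepsilon/2$. Let $R\ge\kappa$ bound $|\varphi_\omega(z;s,g)|$ for the same $\omega$ and $z$ and all $g\in[0,1]$. None of these constants depends on $T$.

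Below, $T$ is fixed and $n\to\infty$. Asymptotic notation may depend on $Z$, $\varepsilon$, and $T$. It is uniform over widths in (5), targets, and sample sequences.

Given $x_0,\dots,x_T\in\operatorname{dom}h$, train on the first $T$ points. Call $t\le T$ a *mistake time* if $t=0$ or $h(x_t)f_t(x_t)\le0$.

**Lemma 9 (Comparison with the limit)** For every $h\in\mathcal H_n(Z)$ and every such sequence, there is an event of probability $1-o(1)$ over the initialization on which $\gamma_0\in\mathcal G$ implies:

1. There are at most $M$ mistake times.
2. For $1\le t\le T$ and every $x$ in the sequence, $|f_t(x)|\ge\kappa\sqrt m/2$ and $h(x)f_t(x)\ge-2R\sqrt m$.

**Proof** *Coordinates.* Let $V$ be the set of distinct points in the sequence. Put $u_{tj}(x)=\langle w_{tj},x\rangle$, $b_{tj}=\sqrt m\,a_{tj}$, and $b_j=b_{0j}$. Under (5), the updates (2) become

$$\begin{aligned}
u_{t+1,j}(x)&=u_{tj}(x)+s\gamma_th(x_t)b_{tj}\chi_{tj}\,n^{-3/4}\langle x_t,x\rangle,\\
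b_{t+1,j}&=b_{tj}+smn^{-3/4}\gamma_th(x_t)\operatorname{ReLU}(u_{tj}(x_t)).
\end{aligned}\tag{15}$$

Here $mn^{-3/4}\le n^{-1/12}$. The factor $n^{-3/4}\langle x_t,x\rangle$ equals $n^{1/4}$ if $x=x_t$. Otherwise it is within $n^{-1/12}$ of $\langle z(x_t),z(x)\rangle$, by (4).

The Gaussian vector $(u_{0j}(x))_{x\in V}$ has covariance $\Sigma=I+O(n^{-1/4})$. Multiplying it by $\Sigma^{-1/2}$ gives a standard Gaussian vector $\xi_j\in\mathbb R^V$. With $\Delta_j=1+|b_j|+\|\xi_j\|$, we have $u_{0j}(x)=\xi_j(x)+O(n^{-1/4}\Delta_j)$.

*The event.* Let $\mathbf x$ be a possibly empty list of distinct points of $V$, let $\omega$ be its word of signals, and let $g\in[0,1]$. Run (6) on $\omega$, using $b_j$ and the entries of $\xi_j$ indexed by $\mathbf x$, and call the final vector $p$. For $x\in V$ outside the list, put

$$U_j=U_j(x;\mathbf x,g)=\xi_j(x)+sb_j\langle p,z(x)\rangle .$$

These variables are i.i.d. in $j$. They satisfy $|U_j|=O(\Delta_j)$ and have density at most $1$.

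We use the following uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). Suppose i.i.d. random functions on $[0,1]$ have an integrable envelope and are almost surely continuous at each fixed point. Then their mean is continuous, and their averages converge to it uniformly in probability.

At a fixed $g$, almost surely no preactivation in (6) is zero, so the gates are locally constant in $g$ and the law applies. With probability $1-o(1)$, simultaneously for all $\mathbf x$, $x$, $g$, and both signs,

$$\begin{gathered}
\frac1m\sum_jb_j\operatorname{ReLU}(U_j)=\varphi_\omega(z(x);s,g)+o(1),\\
\frac1m\sum_j\mathbf 1\{|U_j|\le n^{-1/20}\}=o(1),\qquad
\frac1m\sum_j\mathbf 1\{U_j>0\}(\pm b_j)_+^2\ge c_0,
\end{gathered}\tag{16}$$

where $c_0>0$ is a constant. For the second statement, apply the law to $\mathbf 1\{|U_j|\le\delta\}$ and let $\delta\to0$. For the third, the mean is positive and continuous in $g$. The convergence is uniform over targets and sequences, because there are only finitely many choices of $|V|$ and of the signals.

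We add to the event the bounds $\max_j\Delta_j\le\log n$ and $m^{-1}\sum_j\Delta_j^4=O(1)$, which also hold with probability $1-o(1)$.

*The induction.* Work on this event, with $g=\gamma_0\in\mathcal G$. Let $\mathbf x_t$ list the samples at the mistake times before $t$, and let $\omega_t$ be its word. We prove the following for $t=1,\dots,T+1$, where $\gamma_T$ and $\chi_{Tj}$ are defined as in (2).

- (a) The points of $\mathbf x_t$ are distinct, and $\omega_t$ is a mistake word.
- (b) For $0<i<t$, $\gamma_i\ge1-1/n$ if $i$ is a mistake time, and $\gamma_i\le1/n$ otherwise.
- (c) All but $o(m)$ neurons satisfy $\chi_{ij}=\mathbf 1\{U_j(x_i;\mathbf x_i,g)>0\}$ at every mistake time $i<t$.

For $t=1$ only (c) needs proof, and it follows from the second statement in (16).

Assume (a)–(c) at some $t\le T$. Put $\hat\gamma_0=g$ and $\hat\gamma_i=1$ for $i>0$. Iterating (15) gives $b_{tj}=b_j+O(n^{-1/12}\Delta_j)$, together with

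$$u_{tj}(x)=\xi_j(x)+sb_j\sum_{\text{mistake times }i<t}\hat\gamma_ih(x_i)\chi_{ij}\langle z(x_i),z(x)\rangle+O(n^{-1/12}\Delta_j) \tag{17}$$

for $x\notin\mathbf x_t$, and

$$u_{tj}(x_i)=sn^{1/4}\hat\gamma_ih(x_i)\chi_{ij}b_j+O(n^{1/6}\Delta_j) \tag{18}$$

for each mistake time $i<t$. To verify these estimates one step at a time, there are two cases. At a mistake time the current sample is not yet in the list, by (a), so its preactivation is $O(\Delta_j)$. At any other time its preactivation is $O(n^{1/4}\Delta_j)$, and (b) makes both increments in (15) $O(n^{-3/4}\Delta_j)$.

Let $x\notin\mathbf x_t$. For the neurons that satisfy (c), estimate (17) reads

$$u_{tj}(x)=U_j(x;\mathbf x_t,g)+O(n^{-1/12}\Delta_j). \tag{19}$$

For every other neuron, both $b_{tj}\operatorname{ReLU}(u_{tj}(x))$ and $b_j\operatorname{ReLU}(U_j)$ are $O(\Delta_j^2)$. By the Cauchy–Schwarz inequality these neurons contribute $o(m)$ in total. The first statement in (16) gives

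$$f_t(x)/\sqrt m=\varphi_{\omega_t}(z(x);s,g)+o(1). \tag{20}$$

For a listed point $x_i$, use (18), the Lipschitz property of ReLU, (c), and the third statement in (16):

$$\frac{h(x_i)f_t(x_i)}{\sqrt m}=\frac{sn^{1/4}\hat\gamma_i}{m}\sum_j\chi_{ij}\,(h(x_i)b_j)_+^2+O(n^{1/6})\ \ge\ \tfrac12s\theta c_0\,n^{1/4}. \tag{21}$$

Proposition 4 gives $1\le|\omega_t|\le M$. The limit in (20) therefore has absolute value in $(\kappa,R]$. Together with (21), this proves part 2 at time $t$.

It remains to advance the induction. Since $m\ge\log^3n$, we have $e^{-\kappa\sqrt m/2}\le1/n$ for large $n$, which gives (b). If $t$ is a mistake time, then (21) shows that $x_t\notin\mathbf x_t$, and (20) shows that $h(x_t)\varphi_{\omega_t}(z(x_t);s,g)<0$. This gives (a). By (19) and the second statement in (16), only $o(m)$ further neurons violate (c).

Finally, (a) at time $T+1$ and Proposition 4 give part 1. ∎

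**Proof of Theorem 1** Draw $x_0,\dots,x_T$ independently from $D$, and use $x_T$ as the test point. Let $\Omega=\{\gamma_0\in\mathcal G\}$.

Given $x_0$, the signed score $h(x_0)f_0(x_0)$ is a normalized sum of $m$ independent copies of $b\operatorname{ReLU}(\xi)$, which has mean $0$ and variance $1/2$. So $\gamma_0$ converges in law to $g^\circ$. As $\mathcal G$ is open, $\Pr(\Omega^c)\le\varepsilon/2+o(1)$.

Let $N$ count the times $1\le t\le T$ with $h(x_T)f_t(x_T)\le0$. Both $\Omega$ and $f_t$ depend only on the initialization and on $x_0,\dots,x_{t-1}$. We may therefore replace $x_T$ by $x_t$ in the $t$-th term, and Lemma 9(1) gives

$$\mathbb E[N\mathbf 1_\Omega]=\sum_{t=1}^T\Pr\bigl(\Omega,\ h(x_t)f_t(x_t)\le0\bigr)\le M+o(1).$$

The sum $F$ has $q\ge T/2$ terms. On $\Omega$ and the event of Lemma 9,

$$h(x_T)F(x_T)\ge\sqrt m\,\bigl((q-N)\kappa/2-2RN\bigr).$$

An error then requires $N\ge\kappa q/(\kappa+4R)$. By Markov's inequality,

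$$\mathcal E(h,D)\le\frac\varepsilon2+\frac{2M(\kappa+4R)}{\kappa T}+o(1).$$

Take $T_0=\lceil8M(\kappa+4R)/(\kappa\varepsilon)\rceil$. ∎

## Appendix C. The representation lower bound

**Lemma 10 (Signals of high degree)** For every $d\ge1$ there are a finite $Z\subset\mathcal Z$ and real weights $(\psi_z)_{z\in Z}$ and $(c_z)_{z\in Z}$ with the following properties. First, $y(z)\psi_z>0$ for all $z\in Z$, and $\sum_z|\psi_z|=1$. Second, every polynomial $P$ on $\mathbb R^2$ of degree less than $d$ satisfies

$$\sum_z\psi_zP(z)=0,\qquad\sum_zc_zP(z)=P(0).$$

**Proof** Suppose $P\ne0$ and $yP\ge0$ on $\mathcal Z$. Write $P(\alpha,\beta)=\beta^jP_1(\alpha,\beta)$, where $P_1(\cdot,0)$ is not identically zero. Choose $\alpha\in[1,2]$ and $\alpha'\in[-2,-1]$ at which $P_1(\cdot,0)$ does not vanish. Near $(\alpha,0)$ the label changes sign with $\beta$, so $j$ is odd. Near $(\alpha',0)$ it does not, so $j$ is even. This is a contradiction.

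The open sets $\{P:y(z)P(z)<0\}$, for $z\in\mathcal Z$, thus cover the unit sphere in the space of polynomials of degree less than $d$. Let $Z$ index a finite subcover. Then zero is the only such polynomial with $yP\ge0$ on $Z$.

By Stiemke's lemma, a subspace of $\mathbb R^Z$ that contains no nonzero nonnegative vector is orthogonal to some strictly positive vector. Apply it to the subspace of vectors $(y(z)P(z))_{z\in Z}$, multiply the resulting vector by the labels, and normalize to obtain $\psi$. Evaluation on $Z$ is also injective on these polynomials, which gives $c$. ∎

Fix this $Z$ and put $\rho=\sqrt2\,n^{-1/8}$, with $n$ large enough that $2\rho\le1$. For $e\in X_n$ and $z\in Z\cup\{0\}$, let $\nu_{e,z}$ be the product measure on $X_n$ with

$$\mathbb Ex_i=\rho\,z^{(l)}e_i\qquad(i\in\mathcal B_l,\ l=1,2).$$

In particular $\nu_{e,0}$ is uniform. Expectations over $e$ are uniform on $X_n$.

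**Lemma 11 (Fourier damping)** Let real weights $(\lambda_z)_{z\in Z\cup\{0\}}$ satisfy $\sum_z\lambda_zP(z)=0$ for all $P$ of degree less than $d$. For every map $\Phi$ from $X_n$ to the unit ball of a Hilbert space,

$$\mathbb E_e\Bigl\|\sum_z\lambda_z\,\mathbb E_{x\sim\nu_{e,z}}\Phi(x)\Bigr\|\le\|\lambda\|_1(2\rho)^d .$$

**Proof** Expand $\Phi(x)=\sum_{U\subseteq[n]}\hat\Phi(U)\prod_{i\in U}x_i$, and put $P_U(z)=(z^{(1)})^{|U\cap\mathcal B_1|}(z^{(2)})^{|U\cap\mathcal B_2|}$. As a function of $e$, the vector inside the norm has Fourier coefficients

$$\hat\Phi(U)\,\rho^{|U|}\sum_z\lambda_zP_U(z).$$

The scalar factor vanishes for $|U|<d$. For $|U|\ge d$ its absolute value is at most $\|\lambda\|_1(2\rho)^d$. Parseval's identity and Jensen's inequality finish the proof. ∎

**Lemma 12 (Random domains)** Fix $e$ and put $N=\lceil\exp(n^{1/4})\rceil$. For each $z\in Z$, draw $N$ independent points from $\nu_{e,z}$ and label them $y(z)$. With probability $1-o(1)$, uniformly in $e$, the points are distinct and form a target in $\mathcal H_n(Z)$ that is a restriction of $h_e$.

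**Proof** Independent points $x\sim\nu_{e,z}$ and $x'\sim\nu_{e,z'}$ satisfy $\mathbb E\langle x,x'\rangle=n^{3/4}\langle z,z'\rangle+O(1)$. By Hoeffding's inequality, they violate the inequality in (4) with probability at most $2\exp(-n^{1/3}/8)$. That inequality also forces $x\ne x'$ for large $n$.

The vote $\sum_{i\in\mathcal B_l}e_ix_i$ has mean $\rho|\mathcal B_l|z^{(l)}$. It therefore has the sign of $z^{(l)}$, except with probability $\exp(-\Omega(n^{3/4}))$. A union bound over points and pairs proves the lemma. ∎

**Proof of Theorem 2** Take $d=8k+1$, so that $\rho^d=o(n^{-k})$. Put $\zeta=N^{-1/2}$.

*Part 2.* By Lemma 11, some $e$ satisfies $\|\sum_z\psi_z\mathbb E_{\nu_{e,z}}\Phi\|\le(2\rho)^d$. Draw points as in Lemma 12, and let $D$ give mass $|\psi_z|/N$ to each point drawn from $\nu_{e,z}$.

The label-weighted average of $\Phi$ under $D$ has mean $\sum_z\psi_z\mathbb E_{\nu_{e,z}}\Phi$ and mean squared deviation at most $1/N$. With probability at least $3/4-o(1)$, the deviation is at most $2\zeta$ and the conclusion of Lemma 12 holds. The resulting pair $(h,D)$ has correlation at most $(2\rho)^d+2\zeta\le n^{-k}$.

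*Part 1.* Suppose that $\phi:X_n\to\mathbb R^r$, with $r\le n^k$, represents every member of $\mathcal H_n(Z)$ that is a restriction of some $h_e$.

We first pass from samples to the measures $\nu_{e,z}$. Consider a set family of VC dimension at most $r$. The probability that $N\ge8/\zeta$ independent points all miss some member of measure above $\zeta$ is at most $2(6N)^r2^{-\zeta N/2}$ (Blumer et al., 1989), which here is $o(1)$. Apply this to the sets $\{x:\langle v,\phi(x)\rangle\le0\}$ under each $\nu_{e,z}$.

Together with Lemma 12, this gives for every $e$ a sampled target whose representing vector $v_e$ satisfies

$$\nu_{e,z}\{x:\ y(z)\langle v_e,\phi(x)\rangle\le0\}\le\zeta\qquad(z\in Z). \tag{22}$$

Perturb $\phi$ so that any $r$ of the $2^n$ vectors $\phi(x)$ are linearly independent, keeping the sign of every nonzero $\langle v_e,\phi(x)\rangle$. For vectors in such general position, Forster (2002, Theorem 4.1) gives an invertible matrix $A$ for which the unit vectors $\bar\phi(x)=A\phi(x)/\|A\phi(x)\|$ satisfy

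$$\mathbb E_x\,\bar\phi(x)\bar\phi(x)^\top=I_r/r$$

under the uniform distribution. Let $\bar v_e$ be the unit vector in the direction of $A^{-\top}v_e$. Then (22) holds for $\bar v_e$ and $\bar\phi$.

For $j=1,2$ put

$$M_j(z)=\mathbb E_e\,\mathbb E_{x\sim\nu_{e,z}}\langle\bar v_e,\bar\phi(x)\rangle^j .$$

Isotropy gives $M_2(0)=1/r$. Every $u\in[-1,1]$ satisfies $u^2\le u+2\cdot\mathbf 1\{u\le0\}$, so (22) implies $M_2(z)\le y(z)M_1(z)+2\zeta$ for $z\in Z$. Apply Lemma 11 to $\bar\phi$ with the weights $\psi$, and pair with the unit vector $\bar v_e$. This gives

$$\sum_z|\psi_z|M_2(z)\le\sum_z\psi_zM_1(z)+2\zeta\le(2\rho)^d+2\zeta .$$

All the $\psi_z$ are nonzero constants, so $M_2(z)=O(\rho^d)$ for every $z\in Z$.

Now apply Lemma 11 to $\bar\phi\otimes\bar\phi$, with weight $1$ at the origin and weight $-c_z$ at $z\in Z$. Pairing with $\bar v_e\otimes\bar v_e$ gives

$$\frac1r=M_2(0)\le\sum_z|c_z|M_2(z)+(1+\|c\|_1)(2\rho)^d=O(\rho^d)=o(n^{-k}).$$

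This contradicts $r\le n^k$ for large $n$. ∎

**Proof of Corollary 3** For each $k$, take $Z_k$ from Theorem 2. Let $s_k$ and $T_k$ be the constants of Theorem 1 for $Z_k$ and $\varepsilon=1/k$. Choose $n_1<n_2<\cdots$ so that, for $n\ge n_k$, both theorems apply with $T=T_k$ and $m=\lceil\log^3n\rceil$, and $\max\{s_k,T_k\}\le\log n$.

For $n_k\le n<n_{k+1}$, use $\mathcal H_n=\mathcal H_n(Z_k)$ with these parameters. The error is at most $1/k$, and $\operatorname{dc}(\mathcal H_n)>n^k$, where $k\to\infty$ with $n$. Finally, $ST=O(n\log^4n)$ and $B=s_kT_km^{3/2}n^{-3/4}\to0$. ∎
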